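\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\RR}{\mathbb R}
\newcommand{\Ot}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\fr}{\operatorname{fr}}
\newcommand{\cov}{\operatorname{cov}}

\begin{document}

\title{\bf Reducing rank estimators in robust regression\\ to least absolute deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A rank estimator with $n$ observations and $p\le n$ regressors minimizes a maximum of $n!$ affine functions. We show how to compute it to high accuracy, in real arithmetic, from a few approximate least absolute deviations (LAD) fits. The scores are assumed to be nondecreasing and to sum to zero. If their sequence has $J$ convex or concave pieces, then accuracy $\eps$ needs $O(\log^3(n/\eps))$ fits with $\Ot(n)$ rows and $p+\Ot(J)$ columns. For the sign, Wilcoxon and van der Waerden scores we have $J\le2$, and a known LAD solver then gives running time $\Ot(np+p^{2.5})$. With no restriction on $J$, a randomized reduction uses $n^{o(1)}\Ot(1)$ fits with $\Ot(n^2/p)$ rows and $\Ot(p)$ columns, so that $n^{o(1)}\Ot(\sqrt p)$ interior point iterations suffice. The second reduction rests on a method that minimizes a sum of maxima of affine functions without spending a variable on each maximum.
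\end{abstract}

\section{Introduction and statistical motivation}

\subsection{Rank estimators in linear regression}

Let $X\in\RR^{n\times p}$ and $y\in\RR^n$ be the data of a linear regression model, and let $r^\beta=y-X\beta$ be the vector of residuals. Given \emph{scores} $\alpha_1,\dots,\alpha_n$, a \emph{rank estimator} \cite{Jur,Jae,HM} is a minimizer of
\begin{equation}\label{eq:F}
F(\beta)=D(r^\beta),\qquad D(r)=\sum_{k=1}^n\alpha_kr_{(k)},
\end{equation}
where $r_{(1)}\le\dots\le r_{(n)}$ are the sorted entries of $r$.

\begin{assumption}\label{ass}
We have $n\ge2$, $1\le p\le n$, $\alpha_1\le\dots\le\alpha_n$, $\sum_k\alpha_k=0$ and $\alpha_n-\alpha_1=1$.
\end{assumption}

Monotonicity and centering are the usual statistical requirements, and the last condition only fixes the scale. For $0<\eps<1/2$, we call $\widehat\beta$ an \emph{$\eps$-minimizer} if
\[
F(\widehat\beta)\le\min F+\eps F(0).
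\]
The origin can be moved to any preliminary estimate. We count arithmetic operations on real numbers, including rounding. The symbol $\Ot$ hides powers of $\log(n/\eps)$, and $n^{o(1)}$ stands for $\exp(O(\sqrt{\log n\log\log n}))$.

\subsection{Example: The shape of the usual scores}\label{sec:ex}

Let $J$ be the least number of consecutive monotone pieces into which the sequence of \emph{gaps} $\alpha_{k+1}-\alpha_k$ can be split. Scores are usually proportional to $\varphi(k/(n+1))$ for a score function $\varphi$. Then
\begin{itemize}
\item $J=1$ for the Wilcoxon function $\varphi(u)=u-1/2$,
\item $J\le2$ for the sign function $\operatorname{sgn}(u-1/2)$ and the van der Waerden function $\Phi^{-1}(u)$,
\item $J=O(1)$ whenever $\varphi$ has finitely many convex or concave pieces, with jumps allowed between them.
\end{itemize}

\subsection{Least absolute deviations and earlier work}

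\begin{definition}
An \emph{LAD fit} with $N$ rows, $d$ columns and tolerance $\delta$ takes $G\in\RR^{N\times d}$ and $b\in\RR^N$, and returns $z$ with
$\|b-Gz\|_1\le\min_{z'}\|b-Gz'\|_1+\delta\|b\|_1$.
\end{definition}

This is a special case of \eqref{eq:F}: take the sign scores and append the rows $(-G,-b)$ to the data. Its complexity is much better understood than that of the general case. Building on \cite{LS,BLSS}, van den Brand et al.\ proved the following.

\begin{theorem}[\cite{BLL}]\label{thm:lad}
A randomized interior point method performs an LAD fit, with high probability, in $\sqrt d\,\log^{O(1)}(N/\delta)$ iterations and $(Nd+d^{2.5})\log^{O(1)}(N/\delta)$ operations.
\end{theorem}

The failure probability can be reduced by repeating the fit and keeping the best answer.

\v{C}ern\'y, Rada, Antoch and Hlad\'{\i}k \cite{CRAH} minimize \eqref{eq:F} exactly in polynomial time, by applying the ellipsoid method to a linear program with $n!$ constraints. They name the design of an interior point method as the main challenge. Their class \textsf{CCC} also contains scores with nonzero sum, which we do not treat.

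Some interior point method can be obtained from the extended formulations in \cite{OS,Goe,KP}. These add at least $n$ variables, so the standard iteration bounds are at least of order $\sqrt n$, however small $p$ is. The solver of \cite{CLS} then takes about $n^{2.38}$ operations. Cutting plane methods \cite{LSW} take $\Ot(np^2)$ operations. For the Wilcoxon scores there is a classical LAD formulation with $p$ columns, but it has $\binom n2$ rows \cite{HM}. Recent subgradient and semismooth Newton methods \cite{TWZZ,XJLS} aim at statistical accuracy or practical speed.

Liu et al.\ \cite{LPTWY} minimize a sum of convex functions, each depending on a bounded number of residuals, in time $\Ot(np+p^6\sqrt n)$. They leave open whether the $\sqrt p$ iteration bound of \cite{LS} extends to their setting. Their time bound does not cover $D$, which couples all $n$ residuals.

\subsection{Timetable}

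The reductions below use the LAD solver as a black box, so they also profit from any future improvement of Theorem~\ref{thm:lad}.
\begin{itemize}
\item \textbf{Section~\ref{sec:geo}: Geometry.} Seen from any of its points, the permutohedron of the scores has a description of size $\Ot(n)$, accurate up to a constant factor and a negligible additive error.
\item \textbf{Section~\ref{sec:pcc}: Scores with few pieces --- a nearly lossless reduction.} An $\eps$-minimizer is found by $\Ot(1)$ fits with $\Ot(n)$ rows and $p+\Ot(J)$ columns. For bounded $J$ the running time is $\Ot(np+p^{2.5})$, which is nearly linear in the size of a dense $X$ when $n\ge p^{1.5}$.
\item \textbf{Section~\ref{sec:gen}: Arbitrary scores --- a reduction with $\Ot(p)$ columns.} Under Assumption~\ref{ass} alone, $n^{o(1)}\Ot(1)$ fits with $\Ot(n^2/p)$ rows and $\Ot(p)$ columns suffice. The same method treats sums of maxima over disjoint blocks of residuals, and there it needs only $\Ot(n)$ rows.
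\end{itemize}

\paragraph{Borrowed ideas.}
Axiotis et al.\ \cite{AKMSV} improve a point of a base polytope through a graph approximation of the residual submodular function, and our outer loop follows this scheme. Graph gadgets and scaling methods for concave functions of cardinality appear in \cite{Kol,VBK}. The construction in Lemma~\ref{lem:plan} is the shadow construction of \cite{BJ}. Sketches that never underestimate, and overestimate little at one given point, go back at least to \cite{CW}. Turning a crude oracle into a routing algorithm is the theme of \cite{She,Zuz}, and our update rule is a variant of Winnow \cite{Lit}. To our knowledge, the reductions themselves and the descent through scales in Section~\ref{sec:router} are new.

\section{Geometry of the permutohedron}\label{sec:geo}

\subsection{Sparse transport plans}

The \emph{permutohedron} $P\subseteq[-1,1]^n$ is the convex hull of the permutations of $\alpha$. It contains $0$, and $D(r)=\max_{w\in P}w\T r$. For $w\in P$ put
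\[
D_w(r)=D(r)-w\T r\ge0 .
\]

\paragraph{Notation.}
We write $x_+=\max(x,0)$ and $a(S)=\sum_{i\in S}a_i$. The complement of $S\subseteq\{1,\dots,n\}$ is $S^c$, and its indicator vector is $1_S$. Given $r$, let $S_\tau=\{i: r_i>\tau\}$.

Summation by parts gives
\begin{equation}\label{eq:layer}
D_w(r)=\int_{\RR}D_w(1_{S_\tau})\,d\tau .
\end{equation}
The value $D(1_S)$ is a concave function of $|S|$. For $0<|S|<n$ it is therefore at least $\min(\alpha_n,-\alpha_1)\ge1/n$. Hence
\begin{equation}\label{eq:range}
\max_ir_i-\min_ir_i\le nD(r).
\end{equation}

\begin{lemma}\label{lem:plan}
Given $w\in P$, one can compute in $O(n\log^2n)$ operations a doubly stochastic matrix $\Pi$ with at most $3n$ nonzero entries such that $w=\Pi\alpha$.
\end{lemma}

\begin{proof}
Put a unit mass on each score and process the entries of $w$ one at a time. Suppose that $m$ entries and mass $m$ remain. Let $W(k)$ be the sum of the $k$ largest remaining entries, and let $L(x)$ be the total value of the top $x$ units of remaining mass. We maintain $W(k)\le L(k)$ for integers $k\le m$, with equality at $m$. This holds initially because $w\in P$.

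The next entry satisfies $L(m)-L(m-1)\le w_i\le L(1)$. So there is $x\in[0,m-1]$ with $L(x+1)-L(x)=w_i$. Give the mass between positions $x$ and $x+1$ to row $i$ of $\Pi$. The new value of $L(k)$ is $L(k)$ or $L(k+1)-w_i$. The new value of $W(k)$ is at most $\min\{W(k),W(k+1)-w_i\}$. Thus the invariant persists.

Each row exhausts all but at most two of the scores it touches, and each score is exhausted once. This gives at most $3n$ entries. With partial sums kept in a balanced tree, $x$ is found by two binary searches and one linear equation.
\end{proof}

\subsection{Hubs}

Fix $w$, the matrix $\Pi$ and an integer $\ell\ge2$. For a \emph{scale} $\Delta\in\{2^{-2},\dots,2^{-\ell}\}$ and a point $v\in\Delta\mathbb Z$, put
\[
I^-=\{k: v-8\Delta\le\alpha_k\le v-\Delta\},\qquad
I^+=\{k: v+\Delta\le\alpha_k\le v+8\Delta\}.
\]
The pair $e=(\Delta,v)$ is a \emph{hub} if both sets are nonempty. Its \emph{range} is $[v-8\Delta,v+8\Delta]$. Define
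\[
a_i=\sum_{k\in I^-}\Pi_{ik},\qquad b_i=\sum_{k\in I^+}\Pi_{ik},\qquad
\phi_e(r,t)=\sum_i a_i(r_i-t)_++\sum_i b_i(t-r_i)_+ ,
\]
and $\phi_e(r)=\min_t\phi_e(r,t)$. We have $\phi_e(r,t)=\int_t^\infty a(S_\tau)\,d\tau+\int_{-\infty}^tb(S_\tau^c)\,d\tau$. The first integrand is nonincreasing and the second is nondecreasing, so
\begin{equation}\label{eq:hub}
\phi_e(r)=\int_\RR\min\{a(S_\tau),b(S^c_\tau)\}\,d\tau,
\end{equation}
and the minimum is attained at some $t$ with $|t|\le\|r\|_\infty$.

The \emph{size} of a hub is the number of its nonzero weights $a_i,b_i$. At a given scale, an index $k$ lies in at most eight sets $I^-$ and eight sets $I^+$. So all hubs together have size at most $48n\ell$. There are at most $1/\Delta$ hubs of scale $\Delta$, so $\sum_e\Delta_e\le\ell$.

A hub is \emph{regular} if, for some $\gamma>0$, all intervals $[\alpha_k,\alpha_{k+1}]$ that meet its range have length in $[\gamma,2\gamma]$. In a regular hub the best $t$ can be replaced by a linear function of $r$. Put
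\[
I^0=\begin{cases}\{k:|\alpha_k-v|\le\Delta/2\}&\text{if }\gamma\le\Delta/2,\\ \{\max I^-\}&\text{otherwise,}\end{cases}
\qquad
t_e(r)=\frac1{|I^0|}\sum_{k\in I^0}\sum_i\Pi_{ik}r_i .
\]
We have $|I^\pm|\le1+7\Delta/\gamma$, and in the first case $|I^0|\ge\lfloor\Delta/(2\gamma)\rfloor\ge\Delta/(4\gamma)$. Thus in both cases
\begin{equation}\label{eq:30}
|I^\pm|\le30\,|I^0| .
\end{equation}

\begin{lemma}\label{lem:hubs}
For every $r\in\RR^n$:
\begin{itemize}
\item[(a)] $D_w(r)\le8\sum_e\Delta_e\phi_e(r)+4\cdot2^{-\ell}\|r\|_1$;
\item[(b)] $\sum_e\Delta_e\phi_e(r)\le136\,D_w(r)$;
\item[(c)] $\sum_{e\text{ regular}}\Delta_e\phi_e(r,t_e(r))\le60\cdot136\,D_w(r)$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $S$ with $0<|S|<n$. Put $k^*=n-|S|$, $v^*=(\alpha_{k^*}+\alpha_{k^*+1})/2$, $\xi_k=\sum_{i\in S}\Pi_{ik}$ and $\bar\xi_k=1-\xi_k$. For each hub, $a(S)=\xi(I^-)$ and $b(S^c)=\bar\xi(I^+)$.

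Define the \emph{misplaced mass} by $\mu_k=\xi_k$ for $k\le k^*$ and $\mu_k=\bar\xi_k$ for $k>k^*$. Since $\sum_k\xi_k=|S|$, the two sides carry the same misplaced mass, which is at most $\min(|S|,|S^c|)$. Consequently
\begin{equation}\label{eq:mis}
D_w(1_S)=\sum_{k>k^*}\alpha_k-\sum_k\xi_k\alpha_k=\sum_k\mu_k|\alpha_k-v^*| .
\end{equation}

\emph{Part (a).} Match the misplaced masses of the two sides by any coupling $(\nu_{kl})_{k\le k^*<l}$. Then $D_w(1_S)=\sum\nu_{kl}(\alpha_l-\alpha_k)$. The pairs with $\alpha_l-\alpha_k<4\cdot2^{-\ell}$ contribute at most $4\cdot2^{-\ell}\min(|S|,|S^c|)$.

For any other pair, choose the scale with $4\Delta\le\alpha_l-\alpha_k<8\Delta$ and a point $v\in\Delta\mathbb Z\cap[\alpha_k+\Delta,\alpha_l-\Delta]$. Then $k\in I^-$ and $l\in I^+$, and we assign the pair to this hub. A hub receives mass at most $\min\{\xi(I^-),\bar\xi(I^+)\}$. Now set $S=S_\tau$ and integrate, using \eqref{eq:layer}, \eqref{eq:hub} and $\int\min(|S_\tau|,|S_\tau^c|)\,d\tau\le\|r\|_1$.

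\emph{Part (b).} Let $m_e(S)$ be the sum of $\mu_k$ over those $k$ for which $\alpha_k$ lies in the range of $e$ and $|\alpha_k-v^*|\ge\Delta/4$. A point lies in at most 17 ranges of each scale, and the scales $\Delta\le4|\alpha_k-v^*|$ sum to at most $8|\alpha_k-v^*|$. By \eqref{eq:mis},
\begin{equation}\label{eq:charge}
\sum_e\Delta_em_e(S)\le136\,D_w(1_S).
\end{equation}
Let $I,I'$ index scores in the range of $e$. Call $(I,I')$ \emph{separated} if $\alpha_k\le v^*-\Delta/4$ for all $k\in I$, or if $\alpha_k\ge v^*+\Delta/4$ for all $k\in I'$. For a separated pair,
\begin{equation}\label{eq:sep}
\min\{\xi(I),\bar\xi(I')\}\le m_e(S).
\end{equation}
A pair is separated whenever $\min_{I'}\alpha-\max_I\alpha\ge\Delta/2$. This applies to $(I^-,I^+)$, and integration gives (b).

\emph{Part (c).} We first show that $(I^-,I^0)$ and $(I^0,I^+)$ are separated. For $\gamma\le\Delta/2$ this follows from the last criterion. Otherwise $I^0=\{k\}$, and the gaps adjacent to $\alpha_k$ exceed $\Delta/2$. As $v^*$ is the midpoint of a gap, $|\alpha_k-v^*|\ge\Delta/4$. Both pairs are then separated, on whichever side of $v^*$ the score $\alpha_k$ lies.

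Apply Jensen's inequality to the average $t_e(r)$, and use $(r_i-r_j)_+=\int1\{i\in S_\tau,\ j\notin S_\tau\}\,d\tau$. With $\xi$ computed for $S=S_\tau$, we get
\[
\phi_e(r,t_e(r))\le\int\frac{\xi(I^-)\bar\xi(I^0)+\xi(I^0)\bar\xi(I^+)}{|I^0|}\,d\tau .
\]
By \eqref{eq:30} and \eqref{eq:sep}, the integrand is at most $60\,m_e(S_\tau)$. Now use \eqref{eq:charge}.
\end{proof}

\begin{lemma}\label{lem:irr}
There are $O(J\ell\log n)$ irregular hubs.
\end{lemma}

\begin{proof}
Fix $\Delta$. Cut each monotone piece of the gap sequence into $O(\log n)$ runs: one with gaps below $\Delta/n$, one with gaps above $16\Delta$, and the others with gaps that differ by a factor of at most two. The scores at the ends of runs lie in $O(J\log n)$ ranges of scale $\Delta$.

The range of any other hub lies strictly inside the interval spanned by one run. This is not a run of the first kind, which spans less than $\Delta$. It is not a run of the second kind, since the range contains two distinct scores. So the hub is regular.
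\end{proof}

\section{The case of few convex or concave pieces}\label{sec:pcc}

\subsection{The result and a high-level outline}

\begin{theorem}\label{thm:pcc}
Under Assumption~\ref{ass}, a deterministic algorithm finds an $\eps$-minimizer by $O(\log^3(n/\eps))$ LAD fits and $\Ot(n(p+J))$ further operations. Each fit has $O(n\log(n/\eps))$ rows, $p+O(J\log n\log(n/\eps))$ columns and tolerance $(\eps/n)^{O(1)}$.
\end{theorem}

Together with Theorem~\ref{thm:lad}, this gives the following bound.

\begin{corollary}
Under Assumption~\ref{ass} and for $J=O(1)$, an $\eps$-minimizer can be computed with high probability in $\Ot(\sqrt p)$ interior point iterations and $\Ot(np+p^{2.5})$ operations.
\end{corollary}

To show that $F\ge T$, it suffices to find $w\in P$ with $w\T r^\beta=T$ for all $\beta$. We start from $w=0$ and repeatedly remove a fixed fraction of the error in this identity. The correction is computed in a small model of $D_w$. If the model contains no correction, we obtain a point with $F(\beta)<T$ instead. We describe this loop in enough generality to use it again in Section~\ref{sec:gen}.

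\subsection{Models and routers}

A \emph{max-sum} of \emph{size} $N$ is a function
\[
H(z)=\sum_g\max_{i\in g}\lambda_i(z)_+ ,
\]
where $\lambda_1,\dots,\lambda_N$ are linear forms and the \emph{blocks} $g$ partition $\{1,\dots,N\}$. It is \emph{simple} if all blocks are singletons, and \emph{$\Gamma$-conditioned} if $\sum_i|\lambda_i|\le\Gamma H$. Inequalities between functions are meant pointwise.

\begin{definition}
A \emph{router with load $\kappa\ge1$} takes a max-sum $H$, a linear form $f$ and $\delta\in(0,1)$. It returns either
\begin{itemize}
\item[(A)] a point $z$ with $f(z)>H(z)$, or
\item[(B)] a vector $u\ge0$ with $u(g)\le\kappa$ for all blocks and $|f-\sum_iu_i\lambda_i|\le\delta\sum_i|\lambda_i|$.
\end{itemize}
\end{definition}

In the next two definitions and in Lemma~\ref{lem:outer}, $P\subseteq[-1,1]^n$ may be any polytope containing $0$. As before, $D(r)=\max_{w\in P}w\T r$, $D_w(r)=D(r)-w\T r$ and $F(\beta)=D(r^\beta)$.

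\begin{definition}
Let $0<\eta<1/2$. An \emph{$\eta$-model} at $w\in P$ with \emph{distortion} $K\ge1$ is a max-sum $H$ on $\RR^n\times\RR^s$ such that for every $r$:
\begin{itemize}
\item[(i)] $D_w(r)\le H(r,t)+\eta\|r\|_1$ for all $t$;
\item[(ii)] $H(r,t)\le KD_w(r)$ for some $t$ with $\|t\|_\infty\le\|r\|_\infty$.
\end{itemize}
\end{definition}

\begin{definition}
A \emph{repair} takes $\zeta>0$ and a vector $w'$ with $w'{}\T r\le D(r)+\zeta\|r\|_\infty$ for all $r$. It returns $w''\in P$ with $\|w''-w'\|_1\le2n^2\zeta$.
\end{definition}

The permutohedron has a simple repair. Subtract from $w'$ its mean, which moves it by at most $\zeta$ in the $\ell_1$-norm. By \eqref{eq:range}, applied to $r$ minus its mean, the result lies in $(1+n\zeta)P$. Now divide by $1+n\zeta$, which moves it by at most $n^2\zeta$.

\subsection{The algorithm}

Given a model $H$, let $H^+(r,t)=H(r,t)+\eta\|(r,t)\|_1$. This is a max-sum with $2(n+s)$ additional singletons. Let $M\ge1$ bound the sum of the absolute values of all coefficients of its forms. Then $H^+$ is $(M/\eta)$-conditioned. It remains so after the substitution $r=z_0y-X\beta$, which makes it a function of $(z_0,\beta,t)\in\RR^{1+p+s}$.

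\begin{algorithm}[ht]
\caption{Minimization of $F$}\label{alg}
\begin{algorithmic}[1]
\State $\underline T:=0$;\quad $\overline T:=F(0)$;\quad $\widehat\beta:=0$;\quad $\theta:=1/(\kappa K)$
\While{$\overline T-\underline T>\eps F(0)$}\label{l:while}
\State $T:=(\underline T+\overline T)/2$;\quad $w:=0$
\For{$j=1,\dots,\lceil\theta^{-1}\ln(1/\eps)\rceil$}
\State build an $\eta$-model $H$ at $w$, and substitute $r=z_0y-X\beta$
\State call the router for $H^+$, $f=Tz_0-w\T r$ and $\delta=\eta/M$
\State in case (A), put $\widehat\beta:=\beta/z_0$ and $\overline T:=T$, and go to Line~\ref{l:while}
\State in case (B), write $\sum_iu_i\lambda_i=q\T r+\iota\T t$ as a form on $\RR^n\times\RR^s$
\State $w:=$ the repair of $w+\theta q$ with $\zeta=2(n+s)\eta$
\EndFor
\State $\underline T:=T$
\EndWhile
\State \textbf{return} $\widehat\beta$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:outer}
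Suppose that all models used satisfy $5n^2(n+s)\kappa K\eta\le\eps$. Then Algorithm~\ref{alg} makes $O(\kappa K\log^2(1/\eps))$ router calls, and
\begin{equation}\label{eq:out}
F(\widehat\beta)\le F(\beta)+\eps\big(2F(0)+\|r^\beta\|_\infty\big)\qquad\text{for all }\beta .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Case (A).} By (i), $Tz_0-w\T r>H^+\ge D_w(r)$, so $Tz_0>D(r)\ge0$. Hence $z_0>0$ and $F(\beta/z_0)<T$. Thus $F(\widehat\beta)\le\overline T$ throughout.

\emph{Case (B).} The routing error is at most $\eta\|(r,t)\|_\infty$. Taking first $(z_0,\beta)=0$, and then $z_0=1$ and $t=0$, we obtain
\begin{equation}\label{eq:err}
|\iota\T t|\le\eta\|t\|_\infty,\qquad |T-w\T r^\beta-q\T r^\beta|\le\eta\|r^\beta\|_\infty .
\end{equation}
The load bound gives $q\T r+\iota\T t\le\kappa H^+(r,t)$ on all of $\RR^n\times\RR^s$. With $t$ from (ii),
\[
q\T r\le\kappa KD_w(r)+(\kappa(n+s)+1)\eta\|r\|_\infty .
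\]
So $w+\theta q$ is a valid input of the repair. By \eqref{eq:err}, the repaired point $w''$ satisfies
\[
T-w''{}\T r^\beta\le(1-\theta)(T-w\T r^\beta)+5n^2(n+s)\eta\|r^\beta\|_\infty\qquad\text{for all }\beta .
\]
If the for-cycle is completed, the last $w$ therefore satisfies $T-w\T r^\beta\le\eps T+\eps\|r^\beta\|_\infty$. Since $w\T r^\beta\le F(\beta)$ and $T\le F(0)$, we always have $\underline T\le F(\beta)+\eps F(0)+\eps\|r^\beta\|_\infty$. The stopping rule now gives \eqref{eq:out}.
\end{proof}

In all our applications, $s$, $\kappa$, $K$ and $M$ are at most $(n\log(1/\eta))^{O(1)}$. So we can take $\eta=(\eps/n)^{O(1)}$.

For a rank estimator, we first subtract the first row of $(X,y)$ from all rows. This does not change $F$, and \eqref{eq:range} then gives $\|r^\beta\|_\infty\le nF(\beta)$. Run with $\eps/(n+2)$ in place of $\eps$, the algorithm returns an $\eps$-minimizer.

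\subsection{Construction of the router for simple max-sums}

\paragraph{A technical issue: linear terms.}
We will minimize functions $\psi(z)=\|b-Gz\|_1+c(z)$ with $c$ linear. Suppose that $|c|\le C$ at some minimizer. The LAD objective $\|b-Gz\|_1+|C+c(z)|$ is at least $\psi+C$, with equality at that minimizer. So one fit with tolerance $1/(4(\|b\|_1+C))$ minimizes $\psi$ within $1/4$.

\begin{lemma}\label{lem:test}
Let $H$ be a $\Gamma$-conditioned max-sum of size $N$ on $\RR^d$, with $m$ blocks that are not singletons, and let $f$ be linear. Unless $f\le2H$, one LAD fit finds $z$ with $f(z)>H(z)$. The fit has $O(N)$ rows, $d+m$ columns and tolerance $\Omega(1/(\Gamma+N))$.
\end{lemma}

\begin{proof}
Introduce a variable $\tau_g$ for each of the $m$ blocks, put $\tau_g=0$ for the singletons, and let
\[
\psi(z,\tau)=|1-f(z)|+\sum_g\Big(|\tau_g|+\sum_{i\in g}(\lambda_i(z)-\tau_g)_+\Big).
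\]
Then $\min_\tau\psi=|1-f|+H$. Since $\psi(0,0)=1$, a minimizer has $H\le1$ and $\sum_g|\tau_g|\le1$. Write $x_+=(|x|+x)/2$. The resulting linear term has absolute value at most $\Gamma+N$ at a minimizer, so one fit minimizes $\psi$ within $1/4$.

If $f>2H$ somewhere, scale that point so that $f=1$. This shows $\min\psi<1/2$. The computed point then has $H(z)<1-|1-f(z)|\le f(z)$.
\end{proof}

An LAD fit returns no dual solution. The next lemma recovers one from the signs of fitted values.

\begin{lemma}\label{lem:flow}
Let $\lambda_1,\dots,\lambda_N$ be forms on $\RR^d$, and let $f$ be a linear form with $f\le\sum_i(\lambda_i)_+$. For $\delta\in(0,1)$, one can find $u\in[0,1]^N$ with $|f-\sum_iu_i\lambda_i|\le\delta\sum_i|\lambda_i|$ by $O(\log(2/\delta))$ LAD fits. Each has $2N+1$ rows, $d$ columns and tolerance $\Omega(\delta/N)$.
\end{lemma}

\begin{proof}
Call $u$ \emph{exact} if $f=\sum_iu_i\lambda_i$. We maintain a cube $c+[-\rho,\rho]^N$ that contains an exact vector. By the separation theorem we can start from $[0,1]^N$.

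Put $\vartheta=1+\delta/20$ and $f'=(f-\sum_ic_i\lambda_i)/\rho$, so that $|f'|\le\sum_i|\lambda_i|$. Consider
\[
\psi(z)=\vartheta\sum_i\max\{1,|\lambda_i(z)|\}-f'(z).
\]
We have $\psi\ge(\vartheta-1)\sum_i|\lambda_i|$ and $\psi(0)=\vartheta N$, so $|f'|=O(N/\delta)$ at a minimizer. Since $2\max\{1,|x|\}=|x-1|+|x+1|$, one fit gives $z$ with $\psi(z)\le\min\psi+1/4$.

Note that $\vartheta\max\{1,|x|\}=\max_{|v|\le\vartheta}(vx+\vartheta-|v|)$. By linear programming duality, there is $v\in[-\vartheta,\vartheta]^N$ with $\sum_iv_i\lambda_i=f'$ and $\min\psi=\sum_i(\vartheta-|v_i|)$. Hence
\[
\sum_i\Big(\vartheta\max\{1,|\lambda_i(z)|\}-v_i\lambda_i(z)-\vartheta+|v_i|\Big)\le\frac14 .
\]
Every term is nonnegative, and the $i$th is at least $|v_i|$ if $v_i\lambda_i(z)\le0$. Let $\sigma_i\in\{-1,1\}$ be the sign of $\lambda_i(z)$, chosen arbitrarily at zero. It follows that $\sigma_iv_i\in[-\vartheta/2,\vartheta]$.

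The exact vector $c+\rho v$ thus lies in the cube with center $c+\vartheta\rho\sigma/4$ and radius $3\vartheta\rho/4\le4\rho/5$. We pass to this cube. It protrudes from the old one by at most $(\vartheta-1)\rho$, so all cubes lie in $[-\delta/8,1+\delta/8]^N$. When $\rho\le\delta/2$, return the point of $[0,1]^N$ nearest to $c$. It differs from an exact vector by at most $\delta$ in each entry.
\end{proof}

These lemmas give a router with load $2$ for a simple conditioned max-sum. Apply Lemma~\ref{lem:test}. If the returned point does not satisfy (A), then $f\le2H$. In that case apply Lemma~\ref{lem:flow} to the forms $2\lambda_i$, with $\delta/2$ in place of $\delta$.

\begin{proof}[Proof of Theorem~\ref{thm:pcc}]
Choose $\ell=O(\log(1/\eta))$ with $4\cdot2^{-\ell}\le\eta$. Give each irregular hub its own variable $t_e$, and put
\[
H(r,t)=8\sum_{e\text{ regular}}\Delta_e\phi_e(r,t_e(r))+8\sum_{e\text{ irregular}}\Delta_e\phi_e(r,t_e).
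\]
This is a simple max-sum of size $O(n\ell)$. By Lemma~\ref{lem:hubs} it is an $\eta$-model with constant distortion, and by Lemma~\ref{lem:irr} it has $s=O(J\ell\log n)$. By Lemma~\ref{lem:outer}, there are $O(\log^2(n/\eps))$ router calls, each with $O(\log(n/\eps))$ fits.

The averages $t_e(r)$ have $O(n\ell)$ nonzero coefficients in total, and each is formed once per model. So building the matrix of a fit and updating $w$ take $\Ot(n(p+J))$ operations.
\end{proof}

\section{The case of arbitrary monotone scores}\label{sec:gen}

\subsection{The results}

\begin{theorem}\label{thm:gen}
Under Assumption~\ref{ass}, a randomized algorithm finds an $\eps$-minimizer with probability at least $1-1/n$. It uses $n^{o(1)}\Ot(1)$ LAD fits and $n^{o(1)}\Ot(n^2)$ further operations. Each fit has $\Ot(n^2/p)$ rows, $\Ot(p)$ columns and tolerance $(\eps/n)^{O(1)}$.
\end{theorem}

\begin{theorem}\label{thm:max}
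Let $n\ge2$ and $p\le n$. Partition the observations into any number of blocks $g$, and let $F(\beta)=\sum_g\max_{i\in g}(r_i^\beta)_+$. A randomized algorithm finds $\widehat\beta$ satisfying \eqref{eq:out} with probability at least $1-1/n$. It uses $n^{o(1)}\Ot(1)$ LAD fits and $n^{o(1)}\Ot(np)$ further operations. Each fit has $\Ot(n)$ rows, $\Ot(p)$ columns and tolerance $(\eps/n)^{O(1)}$.
\end{theorem}

Theorem~\ref{thm:lad} now gives the following bounds.

\begin{corollary}
Both tasks can be solved with high probability in $n^{o(1)}\Ot(\sqrt p)$ interior point iterations. The number of operations is $n^{o(1)}\Ot(n^2+p^{2.5})$ for Theorem~\ref{thm:gen} and $n^{o(1)}\Ot(np+p^{2.5})$ for Theorem~\ref{thm:max}.
\end{corollary}

The dual of the problem in Theorem~\ref{thm:max} has $p$ equations and one constraint $u(g)\le1$ per block. These are the generalized upper bounds of Dantzig and Van Slyke \cite{DVS}, who showed that the simplex method can keep them out of its working basis. Theorem~\ref{thm:max} is an analogue for an arbitrary LAD solver.

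\paragraph{The main obstacle.}
For arbitrary scores there can be $\Omega(n)$ irregular hubs. We can remove their variables at the price of introducing maxima, but Lemma~\ref{lem:test} spends a column on every maximum. We need a router whose number of columns hardly depends on the number of blocks. It is constructed in Section~\ref{sec:router}.

\begin{lemma}\label{lem:router}
Let $N\ge4$ and $B=\exp(\sqrt{\ln N\ln\ln N})$. For $\Gamma$-conditioned max-sums of size $N$ on $\RR^d$, there is a randomized router with load $B^{O(1)}$. For failure probability $\chi<1/2$, it uses $B^{O(1)}\log(1/(\chi\delta))$ LAD fits. Each has $O(N\log^2N)$ rows, $O(d\log^2N)$ columns and tolerance $(\delta/(N\Gamma))^{O(1)}$. The remaining work is $Nd\log^{O(1)}N$ per fit.
\end{lemma}

\subsection{Random buckets}

Throw the elements of a finite set independently and uniformly into $x$ buckets, and keep the first $j\le x$ buckets. Repeat this $R$ times. For a set $S$, let $\fr(S)$ be the fraction of the $jR$ kept buckets that meet $S$.

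\begin{lemma}\label{lem:bucket}
\begin{itemize}
\item[(a)] $\mathbb E\,\fr(S)\le\min\{1,|S|/x\}$. If $j=x$, this bound holds for every outcome.
\item[(b)] If $S$ contains at least $x$ of the thrown elements, then $\Pr[\fr(S)<1/2]\le e^{-jR/30}$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is the union bound. In (b), each bucket meets $S$ with probability at least $1-1/e$. The indicators of these events are negatively associated, so Hoeffding's inequality applies to their sum \cite{DR}. Finally, $2(1/2-1/e)^2>1/30$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:gen} and \ref{thm:max}}

Both proofs use Lemma~\ref{lem:router} with $N=\Ot(n^2)$. Then $B^{O(1)}=n^{o(1)}\Ot(1)$. Indeed, $N\le n^{O(1)}$ if $\log(1/\eps)\le n$, and otherwise $B\le N=\Ot(1)$. We take $\chi=(\eps/n)^{O(1)}$ small enough for a union bound over all calls.

\begin{proof}[Proof of Theorem~\ref{thm:max}]
Here $P=\{w\ge0: w(g)\le1\text{ for all }g\}$. With $\bar r_g=\sum_{i\in g}w_ir_i$, we have
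\[
D_w(r)=\sum_g\max\Big\{-\bar r_g,\ \max_{i\in g}(r_i-\bar r_g)\Big\},
\]
and each term is nonnegative. So $D_w$ is its own model, with size at most $2n$, $s=0$ and $K=1$.

By duality, an input of the repair has $\ell_1$-distance at most $\zeta$ from $P$. A nearest point of $P$ is obtained by setting the negative entries to zero and then rescaling each block whose sum exceeds one. Now apply Lemmas~\ref{lem:outer} and \ref{lem:router}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Choose $\ell=O(\log(1/\eta))$ with $(4+8\ell)2^{-\ell}\le\eta$. Call a hub \emph{large} if its size exceeds $n/p$, and \emph{small} otherwise. There are at most $48p\ell$ large hubs, and each keeps its variable.

Consider a small hub. Let $\Lambda=1+\log_2n$. Let $c$ run through the powers of two in $[2^{-\ell},n]$, and let $x$ run through those in $[1,n]$. For each $c$ and $x$, throw the set $\{i: a_i\ge c/(\Lambda x)\}$ into $x$ buckets, with $j=x$ and $R=O(\log(n/\eps))$. Let $\cov^a_c(S)$ be the sum over $x$ of the resulting fractions $\fr(S)$.

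\emph{Claim. With high probability, for all $S$ and $c$,}
\begin{equation}\label{eq:cov}
\tfrac12\cdot1\{a(S)\ge c\}\le\cov_c^a(S)\le\Lambda^2\min\{1,a(S)/c\}.
\end{equation}
The set $S$ contains at most $\Lambda x\,a(S)/c$ thrown elements, so Lemma~\ref{lem:bucket}(a) gives the upper bound. For the lower bound, let $a_{[x]}$ be the $x$th largest weight in $S$. Then $a(S)\le\sum_{x\le|S|}x\,a_{[x]}$, where the sum has at most $\Lambda$ terms. If $a(S)\ge c$, then for some $x$ the set $S$ contains $x$ thrown elements. By Lemma~\ref{lem:bucket}(b), all $x$-element sets of thrown elements have $\fr\ge1/2$, except with probability $n^xe^{-xR/30}$. With a large enough constant in $R$, we can sum this over all $c$, $x$, hubs and iterations. This proves the claim.

Define $\cov^b_c$ in the same way, and put
\[
H_e(r)=\int_\RR\sum_c8c\,\cov_c^a(S_\tau)\,\cov^b_c(S_\tau^c)\,d\tau .
\]
For two nonempty buckets $A,A'$, the set of $\tau$ for which $A$ meets $S_\tau$ and $A'$ meets $S_\tau^c$ has measure $\max_{i\in A,\,i'\in A'}(r_i-r_{i'})_+$. So $H_e$ is a max-sum, and its size is $\Ot(1)$ times the squared size of the hub.

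Let $m=\min\{a(S_\tau),b(S_\tau^c)\}$. By \eqref{eq:cov}, each summand of the integrand is at most $8\Lambda^4m$. If $m\ge2^{-\ell}$, the summand with $c\le m<2c$ is at least $m$. By \eqref{eq:hub},
\[
\phi_e(r)-2^{-\ell}\|r\|_1\le H_e(r)\le8\Lambda^4(\ell+\Lambda)\,\phi_e(r).
\]
Recall that $\sum_e\Delta_e\le\ell$. Lemma~\ref{lem:hubs}(a),(b) now shows that
\[
H(r,t)=8\sum_{e\text{ small}}\Delta_eH_e(r)+8\sum_{e\text{ large}}\Delta_e\phi_e(r,t_e)
\]
is an $\eta$-model with $K=\Ot(1)$ and $s=\Ot(p)$. The squared sizes of the small hubs sum to at most $48n\ell\cdot n/p$, so $H$ has size $\Ot(n^2/p)$. Apply Lemmas~\ref{lem:outer} and \ref{lem:router}.
\end{proof}

\subsection{Construction of the router: Proof of Lemma~\ref{lem:router}}\label{sec:router}

For a vector $c\ge0$ of \emph{capacities}, put $Z_c=\sum_ic_i(\lambda_i)_+$. Unless we find a point of type (A), we will find capacities with
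\begin{equation}\label{eq:goal}
f\le Z_c,\qquad c(g)\le\kappa\quad\text{for all }g .
\end{equation}
Lemma~\ref{lem:flow}, applied to the forms $c_i\lambda_i$ with $\delta/\kappa$ in place of $\delta$, then gives (B).

For $\tau>0$, let $\mathcal G_\tau(z)$ be the set of blocks that contain a form with $\lambda_i(z)>\tau$. For real $0<k\le N$, define
\[
H_k(z)=\int_0^\infty\min\{k,|\mathcal G_\tau(z)|\}\,d\tau=\max_{u\in U_k}\sum_iu_i\lambda_i(z),
\]
where $U_k=\{u\ge0: u(g)\le1\text{ for all }g,\ \sum_iu_i\le k\}$. For integer $k$, this is the sum of the $k$ largest terms of $H$. In particular $H_N=H$. For $k\le1$ we have $H_k=k\max_i(\lambda_i)_+$.

The plan is to maintain an inequality $f\le Z_c+\sigma H_k$ while $k$ falls from $N$ to $1/N$.

\paragraph{A sketch with few blocks.}

\begin{lemma}\label{lem:sketch}
Let $C=4(1+\log_2N)$. One can sample a max-sum $\widetilde H_k\ge\min\{k,1\}H/N$, with size $O(N\log^2N)$ and $O(d\log^2N)$ blocks, such that
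\begin{itemize}
\item[(a)] with probability at least $9/10$, we have $\widetilde H_k\ge H_k$ on all of $\RR^d$;
\item[(b)] $\mathbb E\,\widetilde H_k(z)\le CH_k(z)$ for every $z$.
\end{itemize}
\end{lemma}

\begin{proof}
For $k\le1$ take $\widetilde H_k=H_k$. Otherwise, for each power of two $x\in[1,k]$, throw the blocks into $x$ buckets, with $j=\min\{x,d\}$ and $R=O(\log N)$. Denote the fractions by $\fr_x$ and put
\[
\widetilde H_k(z)=\int_0^\infty\sum_x4x\,\fr_x(\mathcal G_\tau(z))\,d\tau .
\]
A kept bucket contributes $4x/(jR)$ times the maximum of $(\lambda_i)_+$ over all forms in its blocks. So $\widetilde H_k$ is a max-sum with the stated size and number of blocks. The term $x=1$ is at least $H/N$. Lemma~\ref{lem:bucket}(a) gives (b).

For (a), note that every set $\mathcal G_\tau(z)$ equals $\mathcal G_1(z')$ for a point $z'$ on none of the hyperplanes $\lambda_i=1$. To get $z'$, divide $z$ by a number slightly larger than $\tau$. This arrangement has at most $\sum_{i\le d}\binom Ni\le(N+1)^d$ cells \cite{Buck}, so there are at most $(N+1)^d$ such sets.

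If $x>d$, apply Lemma~\ref{lem:bucket}(b) to each of these sets that has at least $x$ elements. If $x\le d$, apply it to all $x$-element sets of blocks. In both cases the failure probability is at most $(N+1)^je^{-jR/30}$. For suitable $R=O(\log N)$, these bounds sum to at most $1/10$. If no failure occurs, the term with $x\le\min\{k,|\mathcal G_\tau(z)|\}<2x$ is at least $2x$, which proves (a).
\end{proof}

\paragraph{The test.}
The procedure $\textsc{Test}(c,\sigma,k)$ samples $\widetilde H_k$ and applies Lemma~\ref{lem:test} to $Z_c+\sigma\widetilde H_k$. It returns the resulting point $z$ if
\begin{equation}\label{eq:viol}
f(z)>Z_c(z)+\sigma H_k(z).
\end{equation}
After $O(\log(N/\chi))$ unsuccessful independent trials, it \emph{declares} that
\begin{equation}\label{eq:decl}
f\le2Z_c+4C\sigma H_k .
\end{equation}

Suppose that \eqref{eq:decl} fails at a point $z^0$. By Lemma~\ref{lem:sketch} and Markov's inequality, with probability at least $2/5$ we have both $\widetilde H_k\ge H_k$ and $\widetilde H_k(z^0)\le2CH_k(z^0)$. Such a trial succeeds. There will be $N^{O(1)}$ tests, so all declarations are true with probability at least $1-\chi$. We assume this from now on, and stop the router if it exceeds the bounds proved below.

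The forms of $Z_c$ are singletons and need no columns. All tests will have $1\le\sigma\le N^{O(1)}$, $c_i\le N^{O(1)}$ and $k\ge N^{-2}$. So the tested max-sums are $\Gamma N^{O(1)}$-conditioned, and the fits have the dimensions and tolerance stated in Lemma~\ref{lem:router}.

\paragraph{The descent.}
First call $\textsc{Test}(0,1,N)$. A returned point is of type (A). Otherwise the invariant
\begin{equation}\label{eq:inv}
f\le Z_c+\sigma H_k,\qquad c(g)\le\sigma\quad\text{for all }g
\end{equation}
holds with $c=0$, $\sigma=4C$ and $k=N$. While $k>1/N$, perform the following \emph{stage}.
\begin{enumerate}
\item Put $k'=k/B$ and $u_i=\min\{k,1\}/N$ for all $i$.
\item Call $\textsc{Test}(c+2\sigma u,\,2\sigma,\,k')$. If it declares, replace $(c,\sigma,k)$ by $(2c+4\sigma u,\,8C\sigma,\,k')$ and end the stage.
\item Otherwise scale the returned point so that $H_{k'}(z)=k'$, and put $h_i=\min\{1,\lambda_i(z)_+\}$. Multiply each $u_i$ by $1+h_i$. Then divide each block with $u(g)>1$ by $u(g)$, and go to Step~2.
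\end{enumerate}
In Step~2 we always have $u(g)\le1$. Since $6\le8C$, the declaration \eqref{eq:decl} shows that a stage preserves \eqref{eq:inv}.

\begin{lemma}\label{lem:stage}
Step~3 is well defined and is executed at most $2B(1+\ln N)$ times in a stage.
\end{lemma}

\begin{proof}
The function $Z_c+\sigma H_k$ is the support function of a polytope of linear forms. By \eqref{eq:inv}, there are $0\le u^0\le c$ and $u^*\in U_k$ with $f=\sum_i(u_i^0+\sigma u_i^*)\lambda_i$. Fix them for the whole stage. Then $f\le Z_c+\sigma Z_{u^*}$, so by \eqref{eq:viol} every returned point satisfies
\begin{equation}\label{eq:gain}
Z_{u^*}(z)>2Z_u(z)+2H_{k'}(z).
\end{equation}
In particular some $\lambda_i(z)$ is positive, and the scaling is possible.

After the scaling, $|\mathcal G_\tau(z)|\le k'$ for all $\tau>1$, since otherwise $H_{k'}(z)\ge\tau k'$. As $u^*(g)\le1$, truncation at $1$ therefore loses little:
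\[
Z_{u^*}(z)-h\T u^*\le\int_1^\infty|\mathcal G_\tau(z)|\,d\tau\le H_{k'}(z)=k' .
\]
Together with \eqref{eq:gain}, this gives $h\T u^*>2h\T u+k'$.

Consider the potential
\[
\Psi(u)=\sum_i\Big(u_i^*\ln\frac{u_i^*}{u_i}-u_i^*+u_i\Big)\ge0 .
\]
Initially $\Psi\le k(1+\ln N)$, because $u_i^*\le\min\{k,1\}$ and $\sum_iu_i^*\le k$. Since $\ln(1+h_i)\ge h_i/2$, the multiplication changes $\Psi$ by at most $-\frac12h\T u^*+h\T u<-k'/2$. Dividing a block by its sum $V>1$ changes $\Psi$ by $u^*(g)\ln V+1-V\le0$. The bound follows from $k=Bk'$.
\end{proof}

There are at most $\lceil2\ln N/\ln B\rceil$ stages. Each multiplies $\sigma$ by $8C=O(\log N)$, so the choice of $B$ gives $\sigma\le B^{O(1)}$ throughout. By Lemma~\ref{lem:stage}, there are $B^{O(1)}$ tests in total.

At the end $k\le1/N$, and $H_k\le k\sum_i(\lambda_i)_+$. By \eqref{eq:inv}, the capacities $c_i+\sigma k$ satisfy \eqref{eq:goal} with $\kappa=2\sigma$. This completes the proof of Lemma~\ref{lem:router}.

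\section{Concluding remarks and challenges}

Fix a bound $J\ge2$ on the number of pieces. Rank regression with such scores contains LAD regression, and by Theorem~\ref{thm:pcc} it reduces to LAD regression with polylogarithmic overhead. In this sense the two problems have the same complexity on dense data. For arbitrary centered monotone scores, the number of interior point iterations still matches the bound of Theorem~\ref{thm:lad} up to a factor $n^{o(1)}\Ot(1)$.

Our results concern $\eps$-minimizers and real arithmetic. We have not analyzed bit sizes or the rounding to an exact vertex, and we have not tried to optimize constants. The averages $t_e(r)$ can also destroy the sparsity of $X$.

Two questions seem the most interesting. The first is whether the factor $n^{o(1)}$ in Lemma~\ref{lem:router} can be made polylogarithmic. The second is whether $\Ot(n)$ rows suffice in Theorem~\ref{thm:gen}. By Lemma~\ref{lem:hubs}, what is missing there is a reduction of nearly linear size that eliminates one free intercept per group from a quantile regression.

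\end{document}
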